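\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.00in]{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{center}
{\large \bf A short proof of a probability inequality for sums of independent\\
symmetric Banach space valued random variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.3cm

\noindent {\bf Abstract}~~Suppose that $V_{1}, V_{2}, \ldots$ are independent symmetric random variables
in a real separable Banach space, and that $\varphi$ and $\psi$ are increasing homeomorphisms of
$[0, \infty)$ with $\psi/\varphi$ nondecreasing. Li, Liang, and Rosalsky compared the tails of
$\sum_{i=1}^{n} V_{i}/\psi(n)$ with those of $\sum_{i=1}^{n} T(V_{i})/\varphi(n)$, where
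$T(x) = \varphi(\psi^{-1}(\|x\|))\, x/\|x\|$. This note gives a short proof of their theorem from first
principles. The proof is one induction on the number of summands followed by an average over signs.
It quotes no contraction principle and needs no maximal inequality, summation by parts, or truncated variables.
It shows that, for $n \geq 1$ and $t \geq 0$,
\[
\mathbb{P}\left(\left\|\sum_{i=1}^{n} V_{i} \right\| > t \psi(n) \right)
\leq 2\, \mathbb{P} \left(\left\|\sum_{i=1}^{n} T(V_{i}) \right\| > t \varphi(n) \right)
+ \mathbb{P}\left(\max_{1 \leq i \leq n}\|V_{i}\| > \psi(n) \right),
\]
so the original constant $4$ is lowered to $2$, which is best possible in general. With a view to the weak
law of large numbers, we also show that the last term may be omitted when $t \leq 1$.

\vskip 0.3cm

\noindent {\bf Running Head}: A short proof of a probability inequality

\section{Introduction and the main result}

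In what follows, $(\mathbf{B}, \|\cdot\|)$ denotes a real separable Banach space, and $\mathbf{B}$-valued
random variables are Borel measurable. Such a variable $V$ is {\it symmetric} if $-V$ has the same
distribution as $V$. The letters $R_{1}, R_{2}, \ldots$ stand for independent random signs, each equal to
$1$ or $-1$ with probability $1/2$. The word ``increasing'' is meant in the strict sense.

Tail inequalities make it possible to transfer a law of large numbers from one norming sequence to another.
Li, Liang, and Rosalsky (2017, Theorem 1.1) proved an inequality for this purpose; it also appears in
Li and Liang (2015, Theorem 2.1). The aim of this note is to give a simpler proof of their theorem, which
we obtain in the following slightly stronger form.

\begin{theorem}
Suppose that $\varphi, \psi: [0, \infty) \rightarrow [0, \infty)$ are continuous, increasing, and vanish at $0$,
and that
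\begin{equation}\label{hyp}
\lim_{s \rightarrow \infty} \varphi(s) = \infty ~~\mbox{and}~~ \psi/\varphi ~\mbox{is nondecreasing on}~ (0, \infty).
\end{equation}
Put $a_{n} = \varphi(n)$ and $b_{n} = \psi(n)$, and define $T: \mathbf{B} \rightarrow \mathbf{B}$ by
\[
T(0) = 0, \qquad T(x) = \varphi\left(\psi^{-1}(\|x\|)\right) \frac{x}{\|x\|}, \quad x \neq 0.
\]
The following statements hold whenever $n \geq 1$ and $t \geq 0$.

{\bf (i)}~~If $x_{1}, \ldots, x_{n} \in \mathbf{B}$ all have norm at most $b_{n}$, then
\begin{equation}\label{one}
\mathbb{P}\left(\left\|\sum_{i=1}^{n} R_{i}x_{i} \right\| > t b_{n} \right)
\leq 2\, \mathbb{P} \left(\left\|\sum_{i=1}^{n} R_{i} T(x_{i}) \right\| > t a_{n} \right).
\end{equation}

{\bf (ii)}~~Any independent symmetric $\mathbf{B}$-valued random variables $V_{1}, \ldots, V_{n}$ satisfy
\begin{equation}\label{two}
\mathbb{P}\left(\left\|\sum_{i=1}^{n} V_{i} \right\| > t b_{n} \right)
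\leq 2\, \mathbb{P} \left(\left\|\sum_{i=1}^{n} T(V_{i}) \right\| > t a_{n} \right)
+ \mathbb{P}\left(\max_{1 \leq i \leq n} \|V_{i}\| > b_{n} \right).
\end{equation}
\end{theorem}

Condition \eqref{hyp} forces $\psi(s) \rightarrow \infty$, so $T$ is well defined; it is continuous and odd.
In the statement of Li, Liang, and Rosalsky, Part (i) assumes $\|x_{i}\| \leq b_{i}$ for each $i$, and
Part (ii) has $4$ in place of $2$ and $\sum_{i=1}^{n} \mathbb{P}(\|V_{i}\| > b_{n})$ as its last term.
Theorem 1.1 contains that statement, by the monotonicity of $b_{n}$ and the union bound.

The earlier proof rests on the tail form of Kahane's contraction principle (Kahane (1968); Ledoux and
Talagrand (1991, Theorem 4.4)), which it quotes. The usual proof of that principle sorts the coefficients,
sums by parts to bound the weighted sum by the largest partial sum, and applies the maximal inequality of
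L\'{e}vy (1937). The latter is proved in turn by reflection at a first passage time. A recent concise version
of this argument is in Bednorz and Martynek (2026, proof of Lemma 2.2). To reach Part (ii), Li, Liang, and
Rosalsky then truncate both $V_{i}$ and $T(V_{i})$, and undo the second truncation by a further reflection,
which doubles the constant.

We shorten both stages. First, when the contraction principle is stated for all convex sets, whether or not
they contain the origin, it follows by an induction of a few lines. Summation by parts, the maximum of the
partial sums, and the first passage time all disappear. Second, Part (ii) follows by integrating Part (i), so
nothing has to be truncated. This second change is the one that improves the constant.

Section 2 contains the complete proof, which relies on no outside result. Section 3, which is not needed for
Theorem 1.1, applies it to the weak law of large numbers (WLLN).

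\section{Proof of Theorem 1.1}

When $K$ is a closed ball centered at $0$, the following lemma is Kahane's contraction principle. The sums
in it take finitely many values, so $K$ need not be measurable.

\begin{lemma}
If $K \subseteq \mathbf{B}$ is convex, $y_{1}, \ldots, y_{n} \in \mathbf{B}$, and
$\alpha_{1}, \ldots, \alpha_{n} \in [0, 1]$, then
\[
\mathbb{P}\left(\sum_{i=1}^{n} \alpha_{i} R_{i} y_{i} \notin K \right)
\leq 2\, \mathbb{P}\left(\sum_{i=1}^{n} R_{i} y_{i} \notin K \right).
\]
\end{lemma}

\noindent {\it Proof}~~Call the sum on the left $U$ and the sum on the right $W$. We use induction on $n$.
The case $n = 0$, where $U = W = 0$, is trivial, so let $n \geq 1$.

If $0 \notin K$, then $W$ and $-W$ cannot both lie in $K$. They have the same distribution, so
$2\, \mathbb{P}(W \notin K) \geq 1$ and we are done.

If $0 \in K$, label the terms so that $\alpha_{n}$ is the largest coefficient. We may assume that
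$\alpha_{n} > 0$, since otherwise $U = 0 \in K$. As $U$ lies on the segment from $0$ to $U/\alpha_{n}$,
the event $U \notin K$ implies $U/\alpha_{n} \notin K$. Hence
\begin{align*}
\mathbb{P}(U \notin K)
&\leq \mathbb{P}\left(\sum_{i=1}^{n-1} \frac{\alpha_{i}}{\alpha_{n}} R_{i} y_{i} \notin K - R_{n} y_{n} \right) \\
&\leq 2\, \mathbb{P}\left(\sum_{i=1}^{n-1} R_{i} y_{i} \notin K - R_{n} y_{n} \right)
= 2\, \mathbb{P}(W \notin K),
\end{align*}
where the second inequality is the induction hypothesis for the convex set $K - R_{n}y_{n}$, applied for
each of the two values of $R_{n}$. ~$\Box$

\vskip 0.3cm

\noindent {\it Proof of Theorem 1.1}~~Part {\bf (i)}. If $x_{i} \neq 0$, then
$s_{i} = \psi^{-1}(\|x_{i}\|)$ lies in $(0, n]$ and $T(x_{i}) = \varphi(s_{i})x_{i}/\psi(s_{i})$.
By \eqref{hyp},
\[
\frac{x_{i}}{b_{n}} = \alpha_{i} \frac{T(x_{i})}{a_{n}}, \quad \mbox{where} \quad
\alpha_{i} = \frac{\psi(s_{i})/\varphi(s_{i})}{\psi(n)/\varphi(n)} \in [0, 1].
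\]
If $x_{i} = 0$, the first identity holds with $\alpha_{i} = 0$. Now \eqref{one} is Lemma 2.1 with
$y_{i} = T(x_{i})/a_{n}$ and $K = \{y: \|y\| \leq t\}$.

Part {\bf (ii)}. For arbitrary $x_{1}, \ldots, x_{n} \in \mathbf{B}$,
\begin{equation}\label{all}
\mathbb{P}\left(\left\|\sum_{i=1}^{n} R_{i}x_{i} \right\| > t b_{n} \right)
\leq 2\, \mathbb{P} \left(\left\|\sum_{i=1}^{n} T(R_{i} x_{i}) \right\| > t a_{n} \right)
+ I\left\{\max_{1 \leq i \leq n} \|x_{i}\| > b_{n} \right\}.
\end{equation}
Indeed, this is trivial if the indicator equals $1$, and otherwise it is \eqref{one}, because $T$ is odd.
Take the signs independent of $(V_{1}, \ldots, V_{n})$ and integrate \eqref{all} with respect to the
distribution of that vector. The $V_{i}$ are independent and symmetric, so $(R_{1}V_{1}, \ldots, R_{n}V_{n})$
is distributed as $(V_{1}, \ldots, V_{n})$, and the result is \eqref{two}. ~$\Box$

\begin{remark}
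The constant $2$ cannot be lowered in either part. Take $\mathbf{B} = \mathbb{R}$, $\varphi(s) = s$,
$\psi(s) = s^{2}$, $n = 2$, $t = 1/2$, $x_{1} = 1$, $x_{2} = 4$, and $V_{i} = R_{i}x_{i}$. The last term of
\eqref{two} vanishes, and both \eqref{one} and \eqref{two} become equalities, since
\[
\mathbb{P}(|R_{1} + 4R_{2}| > 2) = 1 \quad \mbox{and} \quad \mathbb{P}(|R_{1} + 2R_{2}| > 1) = 1/2.
\]
\end{remark}

\begin{remark}
The ingredients of the proof are classical. Comparing $W$ with $-W$ is the reflection behind L\'{e}vy's
inequality, and treating the largest coefficient first corresponds to the sorting in the usual proof.
Allowing translations, so that one can condition on a sign and use induction, is a familiar device; see, e.g.,
Bednorz and Martynek (2018, proof of Theorem 2). Inserting random signs in Part (ii) is standard and is also
done by Li, Liang, and Rosalsky (2017). What this note adds is the induction by rescaling in Lemma 2.1, for
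which we know of no earlier source, and the direct passage from (i) to (ii).
\end{remark}

\section{An application}

Only small values of $t$ matter for the WLLN, and for these the last term of \eqref{two} is unnecessary.

\begin{theorem}
Let $\varphi$, $\psi$, $a_{n}$, $b_{n}$, and $T$ be as in Theorem 1.1, and let $V_{1}, V_{2}, \ldots$ be
independent symmetric $\mathbf{B}$-valued random variables. For $n \geq 1$ and $0 \leq t \leq 1$,
\begin{equation}\label{small}
\mathbb{P}\left(\left\|\sum_{i=1}^{n} V_{i} \right\| > t b_{n} \right)
\leq 2\, \mathbb{P} \left(\left\|\sum_{i=1}^{n} T(V_{i}) \right\| > t a_{n} \right).
\end{equation}
In particular, with $\rightarrow_{\mathbb{P}}$ denoting convergence in probability,
\begin{equation}\label{wlln}
\frac{\sum_{i=1}^{n} T(V_{i})}{a_{n}} \rightarrow_{\mathbb{P}} 0 \quad \mbox{implies} \quad
\frac{\sum_{i=1}^{n} V_{i}}{b_{n}} \rightarrow_{\mathbb{P}} 0.
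\end{equation}
\end{theorem}

\begin{remark}
For identically distributed summands, \eqref{wlln} is the step for which Li, Liang, and Rosalsky (2017) use
their inequality when proving their comparison theorem for the WLLN. The implication itself also follows
from their inequality together with L\'{e}vy's inequality for the largest summand (Ledoux and Talagrand
(1991, Proposition 2.3)). The sign change used below is the one behind the latter inequality.
\end{remark}

\begin{remark}
Inequality \eqref{small} can fail for any given $t > 1$. With $\mathbf{B} = \mathbb{R}$, $\varphi(s) = s$,
$\psi(s) = s^{2}$, $n = 1$, and $V_{1} = t^{2}R_{1}$, its left side is $1$ and its right side is $0$.
\end{remark}

\noindent {\it Proof of Theorem 3.1}~~Fix $t \in [0, 1]$. We claim that \eqref{one} then holds for all
$x_{1}, \ldots, x_{n} \in \mathbf{B}$. By Theorem 1.1 (i), we may suppose that $\|x_{j}\| > b_{n}$ for some $j$,
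and hence that $\|T(x_{j})\| > a_{n} \geq t a_{n}$. Let $W = \sum_{i=1}^{n} R_{i}T(x_{i})$, and let $W'$ be
the same sum with $R_{j}$ replaced by $-R_{j}$. Since $\|W - W'\| > 2ta_{n}$, at least one of $W$ and $W'$
has norm greater than $ta_{n}$. They have the same distribution, so the right side of \eqref{one} is at
least $1$, which proves the claim.

Integrating \eqref{one} as in the proof of Theorem 1.1 (ii) gives \eqref{small}. Letting
$n \rightarrow \infty$ for each fixed $t \in (0, 1]$ gives \eqref{wlln}. ~$\Box$

\vskip 0.5cm

\noindent {\bf References}

\begin{enumerate}

\item Bednorz, W., and Martynek, R. 2018. A L\'{e}vy-Ottaviani type inequality for the Bernoulli process
on an interval. arXiv:1812.05985.

\item Bednorz, W., and Martynek, R. 2026. Weak domination and convex order for Rademacher series.
arXiv:2612.36381.

\item Kahane, J.-P. 1968. {\it Some Random Series of Functions.} D. C. Heath, Lexington, Massachusetts.
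(2nd ed., Cambridge University Press, 1985.)

\item Ledoux, M., and Talagrand, M. 1991. {\it Probability in Banach Spaces: Isoperimetry and Processes.}
Springer-Verlag, Berlin.

\item L\'{e}vy, P. 1937. {\it Th\'{e}orie de l'addition des variables al\'{e}atoires.} Gauthier-Villars, Paris.

\item Li, D., and Liang, H.-Y. 2015. A comparison theorem for the law of large numbers in Banach spaces.
arXiv:1506.07596.

\item Li, D., Liang, H.-Y., and Rosalsky, A. 2017. A probability inequality for sums of independent Banach
space valued random variables. arXiv:1703.07868.

\end{enumerate}

\end{document}
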